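# A SHORT PROOF OF THE CLOSEDNESS CHARACTERIZATIONS FOR DC PROGRAMS WITH INFINITE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract** Dinh, Mordukhovich and Nghia showed that their closedness qualification condition is equivalent both to an exact conjugate formula and to an exact $\varepsilon$-subdifferential formula. Their theorem concerns programs in locally convex Hausdorff spaces with proper lower semicontinuous convex data, arbitrarily many constraints, and a feasible point of finite cost. We prove it in the same generality from the Fenchel–Moreau theorem alone. The set whose closedness is in question is viewed as a family of affine functions. One pointwise supremum identifies this set when it is closed, and the two formulas describe its sections. No sum rule, Farkas lemma or perturbation function is needed. Under the closedness condition, the global and local optimality conditions for DC programs follow in a few lines.

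**Keywords** Convex analysis · Differences of convex functions · Infinite programming · Constraint qualifications · Affine minorants · Optimality conditions

**Mathematics Subject Classification (2020)** 90C34 · 90C26 · 90C46 · 49J52

## 1 Introduction

The subject of this note is the *DC infinite program*

$$
\begin{cases}\text{minimize }\ \vartheta(x)-\theta(x)\ \text{ subject to}\\ \vartheta_t(x)\le 0,\ \ t\in T,\ \text{ and }\ x\in\Theta.\end{cases}\tag{1.1}
$$

Our *standing assumptions* are those of Dinh, Mordukhovich and Nghia [6]. The space $X$ is real, locally convex and Hausdorff, the index set $T$ is arbitrary, and $\Theta\subset X$ is nonempty, closed and convex. The functions $\vartheta,\vartheta_t\colon X\to(-\infty,\infty]$ and $\theta\colon X\to\mathbb R$ are proper, convex and lower semicontinuous (l.s.c.). We write $\Xi$ for the feasible set of (1.1).

The *closedness qualification condition* (CQC), introduced in [7], asks that a set $C=\operatorname{epi}\vartheta^*+K$ built from the data be weak\* closed. The main theorem of [6], Theorem 3.2 there, characterizes it by formulas for the conjugate and the $\varepsilon$-subdifferentials of $\vartheta+\delta_\Xi$. That theorem extends a result of [8] on cone constraints and underlies the optimality conditions of [6].

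The proof in [6] imports two results: the Farkas-type formula $\operatorname{epi}\delta_\Xi^*=\operatorname{cl}^*K$ from [4], and the closure formula for the epigraph of the conjugate of a sum. These show that the CQC amounts to

$$
C=\operatorname{epi}(\vartheta+\delta_\Xi)^*. \tag{1.2}
$$

A cycle of three implications follows, with opposite inequalities and inclusions checked separately. Identities such as (1.2) also serve as qualification conditions in Fang, Li and Ng [9].

Other routes to results of this kind are known. Boţ, Grad and Wanka [3], Boţ and Grad [2], and Dinh, Goberna, López and Volle [5] work with perturbation functions. To treat (1.1) in that way, one must choose suitable perturbations and express their conjugates and $\varepsilon$-subdifferentials through the data. For finite sums, Borwein, Burachik and Yao [1, Proposition 3.11] prove the analogous conjugate characterization using an asymptotic sum rule and nets.

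The proof below dispenses with both closure formulas, with perturbations, and with the cycle of implications. We compute the pointwise supremum of the whole set $C$, regarded as a family of affine functions. If $C$ is closed, it is already an epigraph, so biconjugation gives (1.2) and no closure has to be computed. The two formulas then need no estimates, because each is (1.2) written section by section.

Only this shortened argument is claimed as a contribution; its ingredients are classical. Describing functions by their sets of affine minorants is the viewpoint of abstract convexity [12]. Conjugating the dual object first is the usual way to prove Moreau–Rockafellar formulas; see [3, 13] and [5, (3.4)]. The link between conjugate epigraphs and $\varepsilon$-subdifferentials appears in [11] and is also used in [6].

Section 2 fixes the definitions and proves the one tool we need. Section 3 proves the main theorem. Section 4 derives the optimality conditions of [6, Section 5].

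Throughout, $X^*$ is the topological dual of $X$ with the weak\* topology, so that the dual of $X^*$ is $X$. The indicator function $\delta_\Omega$ equals $0$ on $\Omega$ and $\infty$ elsewhere, and "cone" denotes the convex conic hull, origin included.

## 2 Basic Definitions and Preliminaries

Let $\widetilde{\mathbb R}^T_+$ be the set of families $\lambda=(\lambda_t)_{t\in T}$ of nonnegative numbers whose support $\operatorname{supp}\lambda:=\{t\mid\lambda_t>0\}$ is finite. *All sums $\sum_t$ run over $\operatorname{supp}\lambda$*, so the product $0\cdot\infty$ never occurs.

For a proper function $\psi\colon X\to(-\infty,\infty]$, a point $\bar x\in\operatorname{dom}\psi$ and $\varepsilon\ge0$, the *conjugate* and the *$\varepsilon$-subdifferential* are

$$
\psi^*(x^*):=\sup_{x\in X}\{\langle x^*,x\rangle-\psi(x)\}\in(-\infty,\infty],
$$

$$
\partial_\varepsilon\psi(\bar x):=\{x^*\in X^*\mid \langle x^*,x-\bar x\rangle+\psi(\bar x)-\varepsilon\le\psi(x)\ \text{ for all }x\in X\}.
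$$

Put $N_\varepsilon(\bar x;\Theta):=\partial_\varepsilon\delta_\Theta(\bar x)$. The subscript is dropped when $\varepsilon=0$.

We identify a pair $(x^*,r)\in X^*\times\mathbb R$ with the continuous affine function $a=\langle x^*,\cdot\rangle-r$ and call $x^*$ its *slope*. This identification is linear. By the first definition above, $\operatorname{epi}\psi^*$ is the set of *affine minorants* of $\psi$:

$$
a\le\psi\iff\psi^*(x^*)\le r. \tag{2.1}
$$

By the second, if $a(\bar x)=\psi(\bar x)-\varepsilon$ with $\varepsilon\in\mathbb R$, then

$$
a\le\psi\iff\varepsilon\ge0\ \text{ and }\ x^*\in\partial_\varepsilon\psi(\bar x). \tag{2.2}
$$

Our only tool is the following textbook fact (see, e.g., [13]), which we use on both $X$ and $X^*$. Its standard proof is included, so that everything rests on the strict separation of a point from a closed convex set.

**Lemma 2.1 (Fenchel–Moreau theorem).** *A proper l.s.c. convex function $\psi$ on a locally convex space is the pointwise supremum of its continuous affine minorants. Equivalently, $\psi^{**}=\psi$.*

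**Proof.** Given a point $z$ and a real number $\alpha<\psi(z)$, we need a minorant that exceeds $\alpha$ at $z$. Separating $(z,\alpha)$ from $\operatorname{epi}\psi$ gives a continuous affine function $b$ and $s\in\mathbb R$ such that $b(z)>s\alpha$ and $b(y)\le sr$ for all $(y,r)\in\operatorname{epi}\psi$. Letting $r\to\infty$ shows that $s\ge0$. If $s>0$, take $b/s$. This case must occur when $z\in\operatorname{dom}\psi$, so $\psi$ has some affine minorant $a_0$. If $s=0$, take $a_0+nb$ with $n$ large. △

## 3 Characterizations of the Closedness Qualification Condition

Put

$$
\varphi:=\vartheta+\delta_\Xi,\qquad K:=\operatorname{cone}\Big\{\bigcup_{t\in T}\operatorname{epi}\vartheta_t^*\Big\}+\operatorname{epi}\delta_\Theta^*,\qquad C:=\operatorname{epi}\vartheta^*+K.
$$

**Definition 3.1 (closedness qualification condition [6, 7]).** *The CQC holds for* (1.1) *when $C$ is weak\* closed in $X^*\times\mathbb R$.*

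Each set $\operatorname{epi}\vartheta_t^*$ is convex, so terms with the same index in a conic combination can be merged. Hence, by (2.1), the convex set $C$ consists exactly of the affine functions

$$
a=p+\sum_t\lambda_tp_t+q,\qquad \lambda\in\widetilde{\mathbb R}^T_+,\quad p\le\vartheta,\quad p_t\le\vartheta_t,\quad q\le\delta_\Theta, \tag{3.1}
$$

where $p,p_t,q$ are continuous and affine. We can now prove [6, Theorem 3.2].

**Theorem 3.2 (characterizations of the CQC).** *Let the standing assumptions hold, and let $\Xi\cap\operatorname{dom}\vartheta\ne\emptyset$. The following statements are equivalent.*

**(i)** *The CQC holds.*

**(ii)** *For every $x^*\in X^*$,*

$$
\varphi^*(x^*)=\min_{\lambda\in\widetilde{\mathbb R}^T_+}\ \min_{u,v_t\in X^*}\Big[\vartheta^*(u)+\sum_t\lambda_t\vartheta_t^*(v_t)+\delta_\Theta^*\Big(x^*-u-\sum_t\lambda_tv_t\Big)\Big], \tag{3.2}
$$

*meaning that the infimum over $(\lambda,u,(v_t))$ is attained and equals $\varphi^*(x^*)$.*

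**(iii)** *For every $\bar x\in\Xi\cap\operatorname{dom}\vartheta$ and every $\varepsilon\ge0$,*

$$
\partial_\varepsilon\varphi(\bar x)=\bigcup\Big\{\partial_\eta\vartheta(\bar x)+\sum_t\lambda_t\partial_{\varepsilon_t}\vartheta_t(\bar x)+N_\nu(\bar x;\Theta)\Big\}, \tag{3.3}
$$

*where the union is over all $\lambda\in\widetilde{\mathbb R}^T_+$ and $\eta,\nu,\varepsilon_t\ge0$ satisfying*

$$
\eta+\sum_t\lambda_t\big[\varepsilon_t-\vartheta_t(\bar x)\big]+\nu=\varepsilon. \tag{3.4}
$$

**Proof.** We show that each statement is equivalent to

$$
C=\operatorname{epi}\varphi^*. \tag{E}
$$

**(i) ⟺ (E).** Conjugate epigraphs are weak\* closed, so (E) implies (i). For the converse, note that the minorants in (3.1) vary independently. Lemma 2.1 therefore gives, for every $x\in X$,

$$
\sup_{a\in C}a(x)=\sup_{\lambda\in\widetilde{\mathbb R}^T_+}\Big[\vartheta(x)+\sum_t\lambda_t\vartheta_t(x)+\delta_\Theta(x)\Big]=\varphi(x). \tag{3.5}
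$$

The last equality holds because $\lambda=0$ is optimal if all $\vartheta_t(x)\le0$, and the supremum is $\infty$ otherwise.

The set $C$ is nonempty, convex and stable under increasing the last coordinate. It contains no vertical line, by (3.5) at a point of $\operatorname{dom}\varphi$. So if $C$ is closed, it is the epigraph of a proper l.s.c. convex function $g$ on $X^*$. Now (3.5) says that $g^*=\varphi$, and Lemma 2.1 gives $g=g^{**}=\varphi^*$. This is (E).

**(ii) ⟺ (E).** *Compare the members of the two sets that have a given slope $x^*$.* Let $B\subset(-\infty,\infty]$ be the nonempty set of values of the bracket in (3.2). By (3.1) and (2.1), we have $(x^*,r)\in C$ exactly when $r\ge\beta$ for some $\beta\in B$; any surplus $r-\beta$ is absorbed by lowering $p$. Thus the two sets have the same members of slope $x^*$ if and only if

$$
\bigcup_{\beta\in B}[\beta,\infty)=[\varphi^*(x^*),\infty),
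$$

where $[\infty,\infty):=\emptyset$. This equality says precisely that $\varphi^*(x^*)$ is the least element of $B$, which is (3.2).

**(iii) ⟺ (E).** *Compare the members of the two sets that have a given value at $\bar x$*, where $\bar x\in\Xi\cap\operatorname{dom}\vartheta$ is fixed arbitrarily. By (2.2), the functions $p,p_t,q$ allowed in (3.1) are exactly those whose values at $\bar x$ are

$$
\vartheta(\bar x)-\eta,\qquad\vartheta_t(\bar x)-\varepsilon_t,\qquad-\nu\qquad(\eta,\varepsilon_t,\nu\ge0)
$$

and whose slopes lie in $\partial_\eta\vartheta(\bar x)$, $\partial_{\varepsilon_t}\vartheta_t(\bar x)$ and $N_\nu(\bar x;\Theta)$, respectively. Their combination (3.1) has the value $\varphi(\bar x)-\varepsilon$ at $\bar x$, where $\varepsilon\ge0$ is given by (3.4).

So the right side of (3.3) is the set of slopes of the members of $C$ with value $\varphi(\bar x)-\varepsilon$ at $\bar x$. By (2.2), the left side is the corresponding set of slopes for $\operatorname{epi}\varphi^*$. No member of either set exceeds $\varphi(\bar x)$ at $\bar x$, and an affine function is determined by its slope and its value at $\bar x$. Hence (E) holds if and only if (3.3) holds for all $\varepsilon\ge0$. △

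The last step shows that it suffices to check (iii) at one point $\bar x$, as is also implicit in [6]. Next we recover [6, Corollaries 3.3 and 3.4]. For $\bar x\in\Xi$, let

$$
A(\bar x):=\{\lambda\in\widetilde{\mathbb R}^T_+\mid\vartheta_t(\bar x)=0\ \text{ for all }t\in\operatorname{supp}\lambda\}.
$$

**Corollary 3.3 (subdifferential and conjugate sum rules).** *Let the CQC hold, and let $\bar x\in\Xi\cap\operatorname{dom}\vartheta$. Then*

$$
\partial\varphi(\bar x)=\partial\vartheta(\bar x)+\bigcup_{\lambda\in A(\bar x)}\Big\{\sum_t\lambda_t\partial\vartheta_t(\bar x)\Big\}+N(\bar x;\Theta). \tag{3.6}
$$

*Moreover, with $L_\lambda:=\vartheta+\sum_t\lambda_t\vartheta_t+\delta_\Theta$, we have*

$$
\varphi^*(x^*)=\min_{\lambda\in\widetilde{\mathbb R}^T_+}L_\lambda^*(x^*)\quad\text{for all }x^*\in X^*.
$$

**Proof.** When $\varepsilon=0$, the nonnegative terms $\eta$, $\nu$, $\lambda_t\varepsilon_t$ and $-\lambda_t\vartheta_t(\bar x)$ in (3.4) all vanish, and (3.3) is (3.6).

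Since $L_\lambda\le\varphi$, we have $L_\lambda^*\ge\varphi^*$ for all $\lambda$, which settles the case $\varphi^*(x^*)=\infty$. Otherwise $a=(x^*,\varphi^*(x^*))$ has the form (3.1) by (E). Then $a\le L_\lambda$ for the corresponding $\lambda$, that is, $L_\lambda^*(x^*)\le\varphi^*(x^*)$. △

For $\vartheta=0$ we have $C=K$. Thus, when $\Xi\neq\emptyset$, these results also contain the characterizations of the Farkas–Minkowski condition (closedness of $K$) and the normal cone formula in [6, Corollaries 3.5 and 3.6].

## 4 Optimality Conditions for DC Infinite Programs

We first prove [6, Theorem 5.1], with one subscript corrected as explained in Remark 4.2. The proof in [6] cites Hiriart-Urruty's criterion for global optimality [10]. In terms of affine minorants that criterion is immediate, so its proof is included.

**Theorem 4.1 (necessary and sufficient conditions for global minimizers).** *Let the CQC hold. A point $\bar x\in\Xi\cap\operatorname{dom}\vartheta$ solves* (1.1) *globally if and only if, for all $\varepsilon\ge0$ and $x^*\in\partial_\varepsilon\theta(\bar x)$, there are $\lambda\in\widetilde{\mathbb R}^T_+$ and $\eta,\nu,\varepsilon_t\ge0$ satisfying* (3.4) *and*

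$$
x^*\in\partial_\eta\vartheta(\bar x)+\sum_t\lambda_t\partial_{\varepsilon_t}\vartheta_t(\bar x)+N_\nu(\bar x;\Theta). \tag{4.1}
$$

**Proof.** After adding a constant to $\theta$, we may assume that $\theta(\bar x)=\varphi(\bar x)$. Global optimality of $\bar x$ then means $\theta\le\varphi$. By Lemma 2.1, this holds if and only if every continuous affine minorant of $\theta$ is a minorant of $\varphi$. By (2.2), that is the inclusion $\partial_\varepsilon\theta(\bar x)\subset\partial_\varepsilon\varphi(\bar x)$ for all $\varepsilon\ge0$. Now substitute (3.3). △

**Remark 4.2 (the subscript in (4.1)).** Formula (5.2) of [6] displays $\partial_\varepsilon\vartheta(\bar x)$, while the proof given there has $\partial_\eta\vartheta(\bar x)$. Since $\eta\le\varepsilon$, necessity of the displayed version follows from Theorem 4.1. Sufficiency requires $\eta$. To see this, take

$$
X=\mathbb R,\quad \Theta=(-\infty,1],\quad \vartheta_t\equiv0,\quad \vartheta(x)=\max\{0,2x-1\},\quad\theta(x)=\max\{0,3x-1\}.
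$$

The set $C$ is polyhedral and hence closed. With $m:=\min\{\varepsilon,1\}$,

$$
\partial_\varepsilon\theta(0)=[0,3m]\subset[0,2m]+[0,\varepsilon]=\partial_\varepsilon\vartheta(0)+N_\varepsilon(0;\Theta).
$$

So the displayed condition holds at $\bar x=0$ with $\lambda=0$, $\eta=0$ and $\nu=\varepsilon$. Yet the cost is $0$ at $\bar x$ and $-1$ at the feasible point $1$.

The last theorem combines [6, Theorems 5.2 and 5.3].

**Theorem 4.3 (local minimizers and convex programs).** *Let the CQC hold, and let $\bar x\in\Xi\cap\operatorname{dom}\vartheta$. If $\bar x$ is a local minimizer of* (1.1)*, then*

$$
\partial\theta(\bar x)\subset\partial\vartheta(\bar x)+\bigcup_{\lambda\in A(\bar x)}\Big\{\sum_t\lambda_t\partial\vartheta_t(\bar x)\Big\}+N(\bar x;\Theta). \tag{4.2}
$$

*When $\theta\equiv0$, inclusion* (4.2) *is necessary and sufficient for $\bar x$ to be a global minimizer.*

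**Proof.** By (3.6), the right side of (4.2) is $\partial\varphi(\bar x)$. If $\bar x$ is a local minimizer and $x^*\in\partial\theta(\bar x)$, then for all $x$ near $\bar x$,

$$
\varphi(x)-\varphi(\bar x)\ge\theta(x)-\theta(\bar x)\ge\langle x^*,x-\bar x\rangle.
$$

The convex function $\varphi-\langle x^*,\cdot\rangle$ therefore has a local, and hence global, minimum at $\bar x$. This means $x^*\in\partial\varphi(\bar x)$. When $\theta\equiv0$, inclusion (4.2) reads $0\in\partial\varphi(\bar x)$, which is global optimality by definition. △
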